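\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\Pf}{\noindent\textbf{Proof. }}
\newcommand{\Epf}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}

\title{Approximate regional boundary controllability of time fractional
diffusion on a rectangle with one pointwise actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the Riemann--Liouville time fractional diffusion
equation of order $\alpha\in(0,1]$ on an insulated rectangle. We determine all
positions from which one pointwise actuator makes the trace on the whole
boundary approximately controllable in $H^{1/2}$. They are the points where no
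product eigenfunction vanishes, except that certain diagonals must also be
removed from the square and from the $2:1$ rectangle. This includes the
rectangles with unbounded eigenvalue multiplicities, where no finite family of
actuators satisfies the usual rank condition. For the square we show that the
exponent $1/2$ is sharp, and we find the strategic positions for uniform
approximation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Regional analysis asks that a distributed system reach its target only on a
prescribed part of the domain. It builds on the notion of a strategic actuator
\cite{EP}. Targets lying on the boundary were considered for parabolic systems
by Zerrik, Boutoulout and El Jai \cite{ZBE}.

Ge, Chen and Kou \cite{GCK} carried this problem over to time fractional
diffusion, with targets in $H^{1/2}(\Gamma)$, $\Gamma\subseteq\partial\Omega$.
See \cite{TET} for semilinear equations and \cite{AK} for sensors. The criterion
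for strategic actuators in \cite[Theorem 3.1]{GCK} is a rank condition, which
requires at least as many actuators as the largest eigenvalue multiplicity. The
simulation in \cite{GCK}, however, uses one pointwise actuator on the unit
square. There the multiplicities are unbounded, so no finite family of actuators
satisfies the rank condition or controls the whole state (see
\cite[Section 3.4]{BT} for the Dirichlet case). The same is true of every
rectangle whose squared aspect ratio is rational.

This raises a question: \emph{can one point nevertheless control the entire
boundary, and if so, which points can?} For an insulated rectangle we obtain the
following answers, all independent of $\alpha$ and of the control time.
\begin{itemize}
\item For approximation in $H^{1/2}(\partial\Omega)$, a point is strategic if
and only if no product eigenfunction vanishes there, with exactly two
exceptional shapes. On the square one must also avoid the diagonals, and on the
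$2:1$ rectangle the diagonals of its two square halves (Theorem \ref{main}).
\item On the square, this criterion fails at a dense set of points in
$H^s(\partial\Omega)$ for every $s\in(1/2,1]$. We give the exact criteria for
these spaces and for $C(\partial\Omega)$ (Theorem \ref{fine}).
\end{itemize}

When the spectrum is simple, the first statement is the classical rank
condition. Control of a single side reduces to one dimension by separation of
variables. What is new, to our knowledge, is the control of all four sides when
the multiplicities are unbounded. The closest results we know for finitely many
points concern the dual problem on the disc, where two boundary sensors determine
an interior source \cite{HR,RZ}, even a compactly supported measure \cite{DCK}.
The multiplicities there are at most two, so each eigenspace can be resolved
separately. Here each eigenspace gives one equation in an unbounded number of
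unknowns, and different eigenspaces have to be combined. For the two exceptional
shapes we do this by elementary algebra. For the others we use sieve bounds and
the theorem of Fouvry and Iwaniec on Gaussian primes \cite{FI}, as extended by
Lam, Schindler and Xiao \cite{LSX}.

Section \ref{s2} reduces the problem to sums over lattice points. The main
theorem is stated in Section \ref{s3}, and its proof is completed in Sections
\ref{s4} and \ref{s5}. Section \ref{s6} treats stronger norms on the square.

\section{Regional boundary controllability from one point}\label{s2}

\subsection{Problem statement}

Let $\Omega=(0,L)\times(0,1)$ with $L\ge1$. Every rectangle has this form after
rescaling space and time. Fix $\alpha\in(0,1]$, $T>0$ and a point
$\sigma=(L\xi,\eta)$ with $\xi,\eta\in[0,1]$. We consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
{}_0D_t^\alpha z=\Delta z+\delta_\sigma u(t)&\mbox{in }\Omega\times(0,T],\\
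\partial z/\partial\mathbf n=0&\mbox{on }\partial\Omega\times(0,T],\\
\lim_{t\to0^+}{}_0I_t^{1-\alpha}z=z_0\in H^1(\Omega),
\end{array}\right.
\end{equation}
where ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann--Liouville
derivative and integral \cite{Pod}. The example in \cite{GCK} is written with a
Dirichlet condition but computed with cosines. We use the Neumann condition,
since otherwise the trace would be zero.

For $(m,n)\in\ZZ^2$ put
\begin{gather*}
e_{mn}=\cos(m\pi x/L)\cos(n\pi y),\qquad \lambda_{mn}=\pi^2(m^2/L^2+n^2),\\
c_m=\cos m\pi\xi,\qquad d_n=\cos n\pi\eta .
\end{gather*}
We call the $e_{mn}$ the product eigenfunctions. Let
$k_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where
$E_{\alpha,\alpha}$ is the Mittag-Leffler function. The control contributes to
the mild solution at time $T$ the term
\begin{equation}\label{H}
Hu=\frac1L\sum_{(m,n)\in\ZZ^2}c_md_n
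\Big(\int_0^Tk_{\lambda_{mn}}(t)\,u(T-t)\,dt\Big)e_{mn}.
\end{equation}
We recall from \cite{Pod,GKMR} that $k_\lambda\ge0$, that its Laplace transform
at $r>0$ is $(r^\alpha+\lambda)^{-1}$, and that
\begin{equation}\label{ML}
|E_{\alpha,\alpha}(-\zeta)|\le C(1+|\zeta|)^{-2}\quad\mbox{for }|\arg\zeta|\le\pi/4 .
\end{equation}
Let $\mathcal U$ be the space of $u\in L^2(0,T)$ that vanish near $T$. By
\eqref{ML}, the series \eqref{H} converges in $C^1(\overline\Omega)$ for
$u\in\mathcal U$. The contribution of $z_0$ to $z(T)$ also lies in
$C^1(\overline\Omega)$, and it only translates the reachable set.

\subsection{Definitions and a characterization}

Let $\gamma$ be the trace operator, and let $Y$ be $C(\partial\Omega)$ or
$H^s(\partial\Omega)$ with $0\le s\le1$. All functions are real.

\begin{definition}
The point $\sigma$ is $Y$-strategic if $\gamma H(\mathcal U)$ is dense in $Y$.
\end{definition}

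For $Y=H^{1/2}(\partial\Omega)$ this is approximate regional boundary
controllability in the sense of \cite{GCK} with $\Gamma=\partial\Omega$. It
implies the same property for every open $\Gamma\subseteq\partial\Omega$.

Write $[m]\in\{0,1\}$ for the parity of $m$.

\begin{definition}
A boundary array is a function on $\ZZ^2$ of the form
\begin{equation}\label{AB}
\nu(m,n)=A_{[m]}(n)+B_{[n]}(m),
\end{equation}
where $A_0,A_1,B_0,B_1$ are even sequences. It is invisible if
\begin{equation}\label{inv}
S_\lambda:=\sum_{\lambda_{mn}=\lambda}c_md_n\,\nu(m,n)=0
\quad\mbox{for every eigenvalue }\lambda .
\end{equation}
\end{definition}

We shall use the notation
\[
f_\epsilon(n)=d_nA_\epsilon(n),\qquad g_\epsilon(m)=c_mB_\epsilon(m),\qquad
\Sigma_\nu(R)=\sum_{0\le m,n\le R}\nu(m,n)^2,
\]
so that
\begin{equation}\label{fg}
c_md_n\,\nu(m,n)=c_mf_{[m]}(n)+d_ng_{[n]}(m).
\end{equation}

\begin{proposition}\label{dual}
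Let $\mu\in Y^*$ and $\nu(m,n)=\langle\mu,\gamma e_{mn}\rangle$. Then:

$(1)$ $\nu$ is a boundary array, and $\nu=0$ only if $\mu=0$;

$(2)$ $\mu$ annihilates $\gamma H(\mathcal U)$ if and only if $\nu$ is invisible;

$(3)$ if $Y=H^{1/2}(\partial\Omega)$, then
\begin{equation}\label{energy}
\int_1^\infty\Sigma_\nu(R)\,R^{-3}\,dR<\infty .
\end{equation}
\end{proposition}

\Pf $(1)$ The product
\[
\big(\cos(m\pi x/L)-\cos([m]\pi x/L)\big)\big(\cos n\pi y-\cos[n]\pi y\big)
\]
vanishes on $\partial\Omega$. Hence
\begin{equation}\label{four}
\nu(m,n)=\nu([m],n)+\nu(m,[n])-\nu([m],[n]),
\end{equation}
which is equivalent to \eqref{AB}.

It remains to see that the $\gamma e_{mn}$ span a dense subspace of $Y$. Since
$H^1(\partial\Omega)$ is dense in $Y$, it suffices to treat
$H^1(\partial\Omega)$. After subtracting a combination of
$e_{00},e_{01},e_{10},e_{11}$, a given function vanishes at the corners. On each
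side it is then an $H^1$ limit of cosine polynomials that vanish at the
endpoints. Multiplying such a polynomial by $\frac12(1\pm\cos(\pi x/L))$ or
$\frac12(1\pm\cos\pi y)$ extends it by zero to the other three sides.

$(2)$ We use the usual analyticity and Laplace transform argument, as in
\cite{SY}. Since $|\nu(m,n)|\le C(1+\lambda_{mn})^{1/2}$, we have
$\sum_\lambda|S_\lambda|(1+\lambda)^{-2}<\infty$. By \eqref{ML}, the function
$\varphi=\sum_\lambda S_\lambda k_\lambda$ is analytic on $(0,\infty)$, and
\[
L\langle\mu,\gamma Hu\rangle=\int_0^T\varphi(t)\,u(T-t)\,dt .
\]
So \eqref{inv} implies that $\mu$ annihilates $\gamma H(\mathcal U)$.
Conversely, if it does, then $\varphi=0$ on $(0,T)$ and hence on $(0,\infty)$.
The Laplace transform of $t\varphi(t)$ may be taken term by term because
$k_\lambda\ge0$. It gives $\sum_\lambda S_\lambda(\zeta+\lambda)^{-2}=0$ for
$\zeta=r^\alpha>0$. This series is meromorphic in $\zeta\in\mathbf C$, so every
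$S_\lambda$ vanishes.

$(3)$ The functional $\mu\circ\gamma$ is bounded on $H^1(\Omega)$, which has the
orthogonal basis $(e_{mn})_{m,n\ge0}$. Thus
$\sum\nu(m,n)^2/(1+m^2+n^2)<\infty$, and this is \eqref{energy}.\Epf

\begin{remark}
Condition \eqref{inv} involves neither $\alpha$ nor $T$. Also, if
$\mu\in H^{-1/2}(\partial\Omega)$ has an invisible array, then
$\langle\mu,\gamma Hu\rangle=0$ whenever \eqref{H} defines an element of
$H^1(\Omega)$. Admitting all such controls therefore does not change the closure
of the reachable traces in $H^{1/2}(\partial\Omega)$.
\end{remark}

\subsection{An example}

Let $L=1$ and $z_0=0$. The simulation in \cite{GCK} uses $\sigma=(0,\frac12)$.
Every state reachable from this point is symmetric about $y=\frac12$, as is the
target chosen there, so this point is not strategic.

Now take $\sigma=(0,\frac13)$. By Theorem \ref{main} below, the reachable traces
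are dense in $H^{1/2}(\partial\Omega)$. Nevertheless every reachable state
satisfies
\[
z(\tfrac23,0,T)=z(\tfrac13,1,T).
\]
Indeed, for $\mu=\delta_{(2/3,0)}-\delta_{(1/3,1)}$ we have
$c_md_n\nu(m,n)=((-1)^m-(-1)^n)d_md_n$. This is antisymmetric in $(m,n)$, so
$\nu$ is invisible. There is no contradiction, because point values are
unbounded on $H^{1/2}(\partial\Omega)$.

\section{Strategic pointwise actuators}\label{s3}

Consider the following two conditions on $\sigma=(L\xi,\eta)$.
\begin{itemize}
\item[(N)] $c_md_n\ne0$ for all $m,n$. Equivalently, neither $\xi$ nor $\eta$ is
a reduced fraction with even denominator.
\item[(D)] If $L=1$ or $L=2$, then neither $L\xi+\eta$ nor $L\xi-\eta$ is an
integer.
\end{itemize}
Condition (D) is empty for every other $L$.

\begin{theorem}\label{main}
Let $L\ge1$, $\alpha\in(0,1]$, $T>0$ and $0\le s\le\frac12$. A point
$\sigma\in\overline\Omega$ is $H^s(\partial\Omega)$-strategic for the system
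\eqref{sys} if and only if {\rm(N)} and {\rm(D)} hold.
\end{theorem}

\Pf $(a)$ Suppose that (N) or (D) fails. We give a nonzero
$\mu\in L^2(\partial\Omega)$ whose array is invisible.

If $d_n=0$, take $\mu=\cos n\pi y$ on the side $x=0$ and $\mu=0$ elsewhere.
Every term of \eqref{inv} then vanishes. The case $c_m=0$ is symmetric.

If $L=1$ and $\xi\pm\eta\in\ZZ$ for one of the signs, take $\mu=1$ on the
vertical sides and $\mu=-1$ on the horizontal sides. The nonzero entries are
$\nu(2i,0)=2$ and $\nu(0,2i)=-2$ for $i\ne0$. They cancel in \eqref{inv} because
$c_{2i}=d_{2i}$.

If $L=2$ and $2\xi\pm\eta=j\in\ZZ$, take $\mu=1$ on the vertical sides, $\mu=-1$
on the side $y=[j]$, and $\mu=0$ on the fourth side. The nonzero entries are
$\nu(2i,0)=2$ and $\nu(0,i)=-2(-1)^{ij}$ for $i\ne0$. They cancel because
$\lambda_{2i,0}=\lambda_{0,i}$ and $c_{2i}=(-1)^{ij}d_i$.

$(b)$ Suppose that (N) and (D) hold. It is enough to treat $s=\frac12$. By
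Proposition \ref{dual}, we must show that an invisible boundary array satisfying
\eqref{energy} is zero. If $L^2$ is irrational, then $\lambda_{mn}$ determines
$(|m|,|n|)$, and this follows at once from (N). For $L=1$ and $L=2$ it is
Propositions \ref{square} and \ref{domino}. For every other rational $L^2$,
Proposition \ref{growth} shows that a nonzero invisible boundary array satisfies
\[
\Sigma_\nu(R)\ge\frac{cR^2}{\log R\,\log\log R}
\]
for some $c>0$ and all large $R$. This contradicts \eqref{energy}.\Epf

\begin{remark}
$(1)$ For $\alpha=1$ and $\sigma\in\Omega$, the function $\varphi/L$ in the proof
of Proposition \ref{dual} is the time derivative of the temperature produced at
$\sigma$, from rest, by the steady boundary flux $\mu$. Under {\rm(N)} and
{\rm(D)}, one temperature history therefore determines any steady flux in
$H^{-1/2}(\partial\Omega)$.

$(2)$ On the unit cube, no finite set of points is strategic even for one face.
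Indeed, the multiplicities of the square are unbounded, so some eigenfunction of
the face vanishes at the projections of all the points. By separation of
variables, it is orthogonal to every trace reachable from rest.
\end{remark}

\section{The two exceptional rectangles}\label{s4}

\subsection{Case of the square}

On the square we can find all invisible boundary arrays, with no growth
assumption. Put
\[
\nu_1(m,n)=\big((-1)^m-(-1)^n\big)\frac{c_n}{d_n},\qquad
\nu_2(m,n)=\big((-1)^m-(-1)^n\big)\frac{d_m}{c_m}.
\]

\begin{proposition}\label{square}
Let $L=1$, and let $\xi,\eta$ be real numbers satisfying {\rm(N)} and {\rm(D)}.
The invisible boundary arrays are exactly the arrays
$\nu=\kappa_1\nu_1+\kappa_2\nu_2$ with $\kappa_1,\kappa_2\in\mathbf R$. Unless
$\kappa_1=\kappa_2=0$, we have $\liminf_{R\to\infty}R^{-2}\Sigma_\nu(R)>0$, so
\eqref{energy} fails.
\end{proposition}

\Pf Both $\nu_i$ are boundary arrays. They are invisible because
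$c_md_n\nu_i(m,n)$ is antisymmetric in $(m,n)$.

Conversely, let $\nu$ be an invisible boundary array. Introduce the column
vectors $U_m=(c_m,d_m)$ and $\Phi_\epsilon(n)=(f_\epsilon(n),g_\epsilon(n))$.
Exchanging $m$ and $n$ in the second term of \eqref{fg}, we can write
\eqref{inv} as
\begin{equation}\label{circ}
\sum_{m^2+n^2=N}U_m\cdot\Phi_{[m]}(n)=0,\qquad N\ge0 .
\end{equation}
Put $x=2c_2$ and $y=2d_2$. Then $xy\ne0$ by (N), and $x\ne y$ by (D). We have
\[
c_3=c_1(x-1),\quad 2c_4=x^2-2,\quad c_5=c_1(x^2-x-1),\quad 2c_6=x^3-3x,
\]
and likewise for $d_3,\dots,d_6$ with $d_1$ and $y$. In particular,
$\{U_0,U_2\}$ and $\{U_1,U_3\}$ are bases of $\mathbf R^2$.

\emph{Step 1: the indices up to $3$.} Define $2\times2$ matrices
$M^{\epsilon\epsilon'}$ by $\Phi_\epsilon(n)=M^{\epsilon[n]}U_n$ for
$0\le n\le3$. For $0\le m,n\le3$, the number $m^2+n^2$ is a sum of two squares
in only one way, up to order and signs. So \eqref{circ} gives
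$U_m\cdot\Phi_{[m]}(n)+U_n\cdot\Phi_{[n]}(m)=0$ for these $m,n$, that is,
\begin{equation}\label{skew}
M^{\epsilon'\epsilon}=-(M^{\epsilon\epsilon'})^{\top}.
\end{equation}
Hence $U_m\cdot M^{[m][n]}U_n$ is antisymmetric on $\ZZ^2$. The sequences
\[
\Psi_\epsilon(n)=\Phi_\epsilon(n)-M^{\epsilon[n]}U_n
\]
therefore satisfy \eqref{circ} and vanish for $|n|\le3$. We show that they
vanish identically.

\emph{Step 2: the index $4$.} The equations for $N=16,20$ give $\Psi_0(4)=0$,
and those for $N=37,45$ give $\Psi_1(6)=0$. Put $v=\Psi_0(5)$ and $w=\Psi_1(4)$.
The equations for $N=17,25,29,41,61$ read
\begin{gather*}
U_1\cdot w=0,\qquad U_0\cdot v+2U_3\cdot w=0,\qquad U_2\cdot v=0,\\
U_4\cdot v+U_5\cdot w=0,\qquad U_6\cdot v=0 .
\end{gather*}
Suppose that $w\ne0$. By the first equation we may normalize $U_3\cdot w=1$, and
then $v_1+v_2=-2$. The nonzero vector $v$ is orthogonal to $U_2$ and $U_6$, so
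$xy(y^2-x^2)=0$. Thus $y=-x$, $v=(-1,-1)$ and $U_4\cdot v=2-x^2$. With
$\theta=c_1w_1=-d_1w_2$, we get $1=U_3\cdot w=2x\theta$ and
$U_5\cdot w=-2x\theta=-1$. The fourth equation now gives $x^2=1$. Then $x=1$ or
$y=1$, so $c_3d_3=0$, contrary to (N). Hence $\Psi_1(4)=0$.

\emph{Step 3: induction.} Let $n\ge5$, and suppose that $\Psi_0$ and $\Psi_1$
vanish at $0,\dots,n-1$. For $0\le m\le3$ we have $m^2+n^2<(n+1)^2$, so
\eqref{circ} reduces to $U_m\cdot\Psi_{[m]}(n)=0$. Therefore
$\Psi_0(n)=\Psi_1(n)=0$.

Now \eqref{fg} and \eqref{skew} give, with $M=M^{[m][n]}$,
\[
c_md_n\nu(m,n)=M_{11}c_mc_n-M_{22}d_md_n .
\]
By \eqref{skew}, the diagonals of $M^{00}$ and $M^{11}$ vanish, and those of
$M^{01}$ and $M^{10}$ are opposite. So $\nu=\kappa_1\nu_1+\kappa_2\nu_2$.

\emph{Step 4: growth.} By symmetry, suppose that $\kappa_1\ne0$. For odd $m$,
\[
|\nu(m,2i)|\ge2|\kappa_1c_{2i}+t_md_{2i}|,\qquad t_m=\kappa_2d_m/c_m .
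\]
The sequences $(c_{2i})$ and $(d_{2i})$ have mean square at least $\frac12$, and
their product has mean zero by (D). So for large $R$ the sum of $\nu(m,2i)^2$
over $0\le2i\le R$ is at least $c\kappa_1^2R$, with $c>0$, uniformly in $m$.
Summing over odd $m\le R$ finishes the proof.\Epf

\subsection{Case of the $2:1$ rectangle}

\begin{proposition}\label{domino}
Let $L=2$ and assume {\rm(N)} and {\rm(D)}. An invisible boundary array
satisfying \eqref{energy} is zero.
\end{proposition}

\Pf The eigenvalue is proportional to $m^2+4n^2$, so it determines $[m]$. Hence
$\nu(2m,n)$ is an invisible boundary array for the square with parameters
$(2\xi,\eta)$. It satisfies \eqref{energy}, so it vanishes by Proposition
\ref{square}.

If $\nu\ne0$, let $N$ be the least value of $m^2+4n^2$ on its support. By
\eqref{four}, a point of the support with $m,n\ge0$ and $m^2+4n^2=N$ has $m=1$
or $n\le1$. There is only one such point. Indeed, $m^2=m'^2+4$ has no odd
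solutions, and neither $m^2=1+4n^2$ nor $m^2+4=1+4n^2$ has a solution with
$n\ge2$. Then \eqref{inv} contradicts (N).\Epf

\section{The other rectangles with multiple eigenvalues}\label{s5}

In this section $L^2=b/a$ with $a,b$ coprime positive integers, so that
$\lambda_{mn}$ is proportional to
\[
Q(m,n)=am^2+bn^2 .
\]
We use eigenvalues of small multiplicity twice. Those for which $Q(m,n)$ is
nearly prime give a bound on almost all entries of $f_\epsilon$ and
$g_\epsilon$. Those for which it has boundedly many prime factors then carry
this bound to any prescribed entry.

\subsection{Arithmetic preliminaries}

The letter $p$ denotes a prime and $\tau$ is the divisor function. We write
$\ll$, $\gg$ and $\asymp$ for inequalities up to positive constants that do not
depend on the large parameter $X$. We use three classical facts.

\begin{itemize}
\item[(F1)] \emph{Sieve bounds} \cite[Theorems 2.2 and 2.5]{HaR}. There is an
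absolute constant $s_0\ge1$ with the following property. Let $y\ge2$. For each
$p\le y$, delete $\rho_p\le\min(2,p-1)$ residue classes modulo $p$ from an
interval $I$. The number of remaining integers is
$\ll|I|\prod_{p\le y}(1-\rho_p/p)$ if $|I|\ge\sqrt y$, and it is $\gg$ the same
quantity if $|I|\ge y^{s_0}$. The constants are absolute.

\item[(F2)] A fixed positive definite integral binary form represents $N\ge1$ in
$O(\tau(N))$ ways. For fixed positive integers $a_1,a_2$ and any $h\ne0$, the
equation $a_1x^2-a_2y^2=h$ has $O(\tau(|h|)\log X)$ integer solutions with
$|x|,|y|\le X$. These bounds follow by counting ideals and units in a quadratic
field, or by factoring when $a_1a_2$ is a square.

\item[(F3)] For a fixed $G\in\ZZ[i]$ there is $C$ such that the sum of
$\tau(|G(i)|)^2$ over the integers $0\le i\le X$ with $G(i)\ne0$ is
$\ll X(\log X)^C$ \cite{vdC}. Here $i$ is an indeterminate.
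\end{itemize}

Call a quadratic polynomial $P$ with integer coefficients \emph{admissible} if no
prime divides all its values. It then has $\rho_P(p)\le\min(2,p-1)$ roots modulo
$p$, and
\[
V_P(y):=\prod_{p\le y}\Big(1-\frac{\rho_P(p)}p\Big)\gg(\log y)^{-2}.
\]
Put $Z=X^{1/(2s_0)}$, and call an integer \emph{rough} if it has no prime factor
$\le Z$.

\begin{lemma}\label{local}
For any coprime positive integers $a,b$ there is a finite set $\mathcal F$ of
primitive positive definite integral binary forms with the following property.
Given $n\ge0$ and $\epsilon\in\{0,1\}$, there are $F\in\mathcal F$, divisors
$n_1,D$ of $32a$, and integers $1\le M\le16$, $0\le t\le6n$, such that
$\ell=n/n_1$ is an integer, $P=F(\ell,\cdot)$ is admissible, and
\[
Q(Mj+t,n)=D\,P(j)\qquad(j\in\ZZ).
\]
If $P(j)$ is prime to $2b$, then $m=Mj+t$ satisfies $m\ne0$, $[m]=\epsilon$ and
$\gcd(m,b)\le2$.
\end{lemma}

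\Pf Let $h=2-\epsilon$, $n_1=\gcd(n,h^2a)$ and
$D_1=\gcd(h^2a,bn_1^2)=\gcd(h^2a,bn^2)$. With $a'=h^2a/D_1$ and $b'=bn_1^2/D_1$,
\[
Q(hm_1,n)=D_1(a'm_1^2+b'\ell^2),\qquad\gcd(a',b'\ell^2)=1 .
\]
The values of $a'm_1^2+b'\ell^2$ at $m_1=0$ and $m_1=1$ are coprime.

If $\ell$ is even, take $m_1=j$, $D=D_1$ and $F=b'\ell^2+a'j^2$. Then $m_1$ is
odd whenever $P(j)$ is odd.

If $\ell$ is odd, choose $e\in\{1,3\}$ with $16\nmid a'e^2+b'$. This is possible
because $a'$ and $b'$ are not both even. Let $2^i$ be the exact power of $2$
dividing $a'e^2+b'$. Take $m_1=8j+e\ell$, $D=2^iD_1$ and
\[
F=2^{-i}\big((a'e^2+b')\ell^2+16a'e\,\ell j+64a'j^2\big).
\]
All values of $P$ are odd, and $m_1$ runs through every class modulo each odd
prime. So $P$ is admissible, and $m_1$ is odd.

In both cases $F$ is primitive because $P$ is admissible, and there are finitely
many choices of $h,n_1,e$. If $P(j)$ is prime to $2b$, then $m=hm_1$ has parity
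$\epsilon$ and is not divisible by $4$. An odd prime dividing $m$ and $b$ would
divide $DP(j)$ but not $D$, which is impossible.\Epf

The next lemma lets us discard the indices where $c_m$ is small, with no
Diophantine assumption on $\xi$.

\begin{lemma}\label{bohr}
Assume {\rm(N)}, and let $K\ge1$ and $\varepsilon>0$. There is $\delta>0$ such
that for all large $X$,
\[
\#\{|j|\le KX:\ P(j)\mbox{ is rough},\ |c_{Mj+t}|<\delta\}\le\varepsilon XV_P(Z),
\]
uniformly in admissible $P$ and in integers $1\le M\le16$ and $t$. The same holds
with $d$ in place of $c$.
\end{lemma}

\Pf If $\xi$ is rational, then $\inf|c_m|>0$. Otherwise choose coprime $r,q$ with
$1\le q\le\sqrt X$ and $|M\xi-r/q|\le1/(q\sqrt X)$. Then $q\to\infty$ as
$X\to\infty$. Fix $\delta<\frac13$, and cover $[-KX,KX]$ by intervals $I$ of
length $\delta q\sqrt X$ and of total length at most $3KX$.

If $|c_{Mj+t}|<\delta$, then $(Mj+t)\xi$ is within $\delta$ of $\frac12+\ZZ$.
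Also, $j(M\xi-r/q)$ varies by at most $\delta$ on $I$. So for the $j\in I$ being
counted, $jr$ is congruent modulo $q$ to an integer in a fixed interval of length
$3\delta q$. This length exceeds $\sqrt q$ for large $X$. Sifting that interval
by the primes $p\le Z$ dividing $q$, we find by (F1) that $j$ lies in
\[
\ll\delta q\prod_{p\le Z,\ p\mid q}(1-\rho_P(p)/p)
\]
classes modulo $q$. Sifting by the other primes $p\le Z$ leaves
\[
\ll\delta\sqrt X\prod_{p\le Z,\ p\nmid q}(1-\rho_P(p)/p)
\]
elements of $I$ in each class. So $I$ contributes $\ll\delta|I|V_P(Z)$, with an
absolute constant. Sum over $I$ and take $\delta$ small.\Epf

\begin{lemma}\label{primes}
Let $F$ be a primitive positive definite integral binary form. There is $K$ such
that, for every $\beta>0$, the following holds for all but
$O(X(\log X)^{-\beta})$ of the integers $0\le\ell\le X$ for which
$P=F(\ell,\cdot)$ is admissible:
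\[
\#\{|j|\le KX:\ P(j)\mbox{ is a prime}>Z\}\gg XV_P(Z)\gg\frac X{\log X\log\log X}.
\]
The constants depend only on $F$ and $\beta$.
\end{lemma}

\Pf Write $F=F_0\ell^2+F_1\ell j+F_2j^2$. Choose $K_0$ so that $F\le K_0X^2$ when
$|\ell|,|j|\le X$. Choose $K$ so that $F\le K_0X^2$ implies $|j|\le KX$. Put
$w=\log\log X$ and $W=\prod_{p\le w}p\le(\log X)^2$. Let $\rho(p)$ be the number
of roots of $F(1,\cdot)$ modulo $p$, and set
\[
\mathfrak S=\prod_{p\le w}\Big(1-\frac1p\Big)^{-1}
\prod_{p>w}\Big(1-\frac{\rho(p)}p\Big)\Big(1-\frac1p\Big)^{-1}.
\]
Apply \cite[Theorem 1.1]{LSX} with modulus $W$ and sum over the reduced classes.
For large $X$, and uniformly in sets $\mathcal L\subseteq\{2,3,\dots\}$, this
gives
\begin{equation}\label{lsx}
\sum_{\substack{\ell\in\mathcal L,\ j\in\ZZ\\F(\ell,j)\le K_0X^2}}\Lambda(F(\ell,j))
\ \ge\ \mathfrak S\sum_{\ell\in\mathcal L}N_\ell
-O\Big(\frac{X^2}{(\log X)^{\beta+1}}\Big).
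\end{equation}
Here $\Lambda$ is the von Mangoldt function, and $N_\ell$ counts the $j$ with
$F(\ell,j)\le K_0X^2$ and
$\gcd(\ell,F_2j)=\gcd(F(\ell,j),W)=1$.\footnote{In \cite{LSX} the result is stated
as an asymptotic formula. Comparison with \cite{FI} indicates that its main term
should carry the further factors $(1-\rho(p)/p)^{-1}\ge1$ for $p\mid\ell$, $p>w$.
We use only the lower bound \eqref{lsx}, which holds with or without them.}
By (F2), proper prime powers and primes $\le Z$ contribute $O(X\log^2X)$ to the
left side.

For large $p$ we have $\rho(p)=1+\chi(p)$, where $\chi$ is the nonprincipal
character attached to the discriminant of $F$. Hence $\mathfrak S\asymp\log w$.

Discard $\ell=0,1$ and all $\ell$ with more than $2(\beta+1)w$ distinct prime
factors. Since $\sum_{\ell\le X}\tau(\ell)\ll X\log X$, this removes
$O(X(\log X)^{-\beta})$ values. Consider a remaining $\ell$ with $P$ admissible.
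Then $\sum_{p\mid\ell,\,p>w}1/p\ll1$, and $\rho_P(p)=\rho(p)$ for $p\nmid\ell$.
By Mertens' theorem,
\begin{equation}\label{V}
V_P(Z)\log X\asymp V_P(w)\log w\gg1/\log w .
\end{equation}
This gives the second inequality of the lemma. Admissibility forces
$\gcd(\ell,F_2)=1$, so inclusion--exclusion over $1\le j\le X$ gives
\[
N_\ell\ge XV_P(w)\prod_{p\mid\ell,\ p>w}\Big(1-\frac1p\Big)-O(W\tau(\ell))\gg XV_P(w).
\]
Thus $\mathfrak SN_\ell\gg XV_P(Z)\log X$.

Let $\mathcal L$ consist of the remaining $\ell$ for which the count in the lemma
is less than $cXV_P(Z)$. If $c>0$ is small, the primes $>Z$ contribute to the left
side of \eqref{lsx} at most half of the main term. With \eqref{V}, we obtain
$|\mathcal L|X/\log w\ll X^2(\log X)^{-\beta-1}$, as required.\Epf

\begin{lemma}\label{linear}
Suppose that $Q(m,n)=Q(m',n')=Dp$ with $p\nmid a$. After a possible change of the
sign of $n'$, there are integers $r,r'$ with $r^2+abr'^2=D^2$ such that
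\[
m'=(rm-br'n)/D,\qquad n'=(ar'm+rn)/D .
\]
\end{lemma}

\Pf Since $a(mn'-m'n)(mn'+m'n)=Dp(n'^2-n^2)$, we may assume that $mn'-m'n=pr'$
with $r'\in\ZZ$. The identity
\[
(Dp)^2=(amm'+bnn')^2+ab(mn'-m'n)^2
\]
shows that $amm'+bnn'=pr$ with $r\in\ZZ$ and $r^2+abr'^2=D^2$. Now solve these two
linear equations for $m'$ and $n'$.\Epf

\subsection{Growth of invisible arrays}

\begin{proposition}\label{growth}
Let $L^2$ be rational with $L\ne1,2$, and assume {\rm(N)}. For each $(m_0,n_0)$
there are $C$ and $R_0$ such that every invisible boundary array satisfies
\[
\nu(m_0,n_0)^2\le C\,\frac{\log R\,\log\log R}{R^2}\,\Sigma_\nu(R)\qquad(R\ge R_0).
\]
\end{proposition}

\Pf Put $R=K'X$, where the constant $K'=K'(a,b)$ is so large that all indices
occurring below have modulus at most $R$. On each of the four parity classes of
$(m,n)$, a constant can be moved between the two terms of \eqref{AB}. Choose it so
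that the second term has mean zero over the $m\in[0,R]$ of that class. The two
terms are then orthogonal on $[0,R]^2$. With $f=|f_0|+|f_1|$ and $g=|g_0|+|g_1|$,
it follows that
\[
\Theta^2:=\frac{\log X\log\log X}X\sum_{|i|\le R}\big(f(i)^2+g(i)^2\big)
\ll\frac{\log R\log\log R}{R^2}\,\Sigma_\nu(R).
\]
We may assume $m_0,n_0\ge0$. By \eqref{fg} and (N), it suffices to prove
$f(n_0)+g(m_0)\ll\Theta$. No constant below depends on $\nu$.

Call $(m',n')\in\ZZ^2$ a \emph{companion} of $(m,n)$ if $Q(m',n')=Q(m,n)$. By
\eqref{inv} and \eqref{fg},
\begin{align}
|c_m|\,|f_{[m]}(n)|&\le g(m)+{\sum}'\big(f(n')+g(m')\big),\label{row}\\
|d_n|\,|g_{[n]}(m)|&\le f(n)+{\sum}'\big(f(n')+g(m')\big),\label{col}
\end{align}
where $\sum'$ runs over the companions other than $(\pm m,\pm n)$.

Call a companion \emph{transposed} if $am'^2=bn^2$, or equivalently
$|n'|=|m|/L$. If one exists and $m\ne0$, then $L$ is rational, and its numerator
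$\sqrt b$ divides $m$. This numerator is at least $3$, because $L\ne1,2$. Hence
\begin{equation}\label{notr}
\mbox{if $m\ne0$ and $\gcd(m,b)\le2$, no companion of $(m,n)$ is transposed.}
\end{equation}

\emph{Step 1: almost all indices.} We claim that for every $\beta>0$ there is a
set $\mathcal E\subseteq[0,X]$ of $O(X(\log X)^{-\beta})$ integers such that
\begin{equation}\label{most}
f(i)+g(i)\ll\Theta\qquad(0\le i\le X,\ i\notin\mathcal E).
\end{equation}

Let $0\le n\le X$ and $\epsilon\in\{0,1\}$, and take the data of Lemma
\ref{local}. There are finitely many choices of $F$ and $n_1$. By Lemmas
\ref{primes} and \ref{bohr}, there are $\delta>0$ and an exceptional set
$\mathcal E_1$ of the required size with the following property. For
$n\notin\mathcal E_1$ there is a set $J$ of
\[
|J|\gg X/(\log X\log\log X)
\]
integers $j=O(X)$ such that $P(j)$ is a prime $>Z$ and $m=Mj+t$ has
$|c_m|\ge\delta$. These $m$ have parity $\epsilon$, and \eqref{notr} applies to
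them.

Lemma \ref{linear} describes the companions in $\sum'$ by boundedly many pairs
$(r,r')$. Here $r'\ne0$, since $r'=0$ gives $\pm(m,n)$. Also $r\ne0$, since $r=0$
gives a transposed companion. So for each pair, both $m'$ and $n'$ are injective
functions of $j$, as is $m$. Averaging \eqref{row} over $J$ and using the
Cauchy--Schwarz inequality, we get
\[
\delta|f_\epsilon(n)|\ll|J|^{-1/2}\Big(\sum_{|i|\le R}\big(f(i)^2+g(i)^2\big)\Big)^{1/2}\ll\Theta .
\]

For $g(m)$ we argue in the same way from \eqref{col}, with the two variables
exchanged. Now $r=0$ may occur. In that case $m'$ is still injective in $j$, while
$|n'|=m/L$. The only new term is therefore $f(m/L)$, present only when $m/L$ is an
integer, and it is $\ll\Theta$ unless $m/L\in\mathcal E_1$. Adding these $m$ to the
exceptional set proves \eqref{most}.

\emph{Step 2: the prescribed index $n_0$.} Fix $\epsilon$ and apply Lemma
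\ref{local} to $n_0$. Consider $m=Mj+t$ for $1\le j\le\kappa X$, where $\kappa>0$
is so small that all companions of $(m,n_0)$ lie in $[-X,X]^2$ for large $X$. By
(F1) and Lemma \ref{bohr}, there are $\delta'>0$ and $\gg X(\log X)^{-2}$ values
of $j$ for which $P(j)$ is rough and $|c_m|\ge\delta'$. For these $j$ we have
$[m]=\epsilon$, and no companion is transposed. Moreover $P(j)\ll X^2$ has
boundedly many prime factors, so by (F2) there are $O(1)$ companions.

We count how many of these $m$ have a companion with $|m'|\in\mathcal E$ or with
$|n'|\in\mathcal E\setminus\{n_0\}$. If that coordinate has modulus $i$, then,
respectively,
\[
am^2-bn'^2=ai^2-bn_0^2\ne0\qquad\mbox{or}\qquad am^2-am'^2=b(i^2-n_0^2)\ne0 .
\]
By (F2), the Cauchy--Schwarz inequality and (F3), the number of such $m$ is
\[
\ll\log X\cdot|\mathcal E|^{1/2}\big(X(\log X)^{C_1}\big)^{1/2}
\ll X(\log X)^{1+(C_1-\beta)/2},
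\]
where $C_1$ depends only on $a,b,n_0$. Take $\beta=C_1+8$. Then for large $X$ at
least one $m$ remains. For it, each of the $O(1)$ terms on the right of
\eqref{row} is covered by \eqref{most}. This includes $g(m)$, since $(m,n_0)$ is
its own companion. Hence $f(n_0)\ll\Theta$, for every fixed $n_0$.

\emph{Step 3: the prescribed index $m_0$.} Repeat Step 2 with the variables
exchanged, using \eqref{col}. This time we exclude the $n$ for which $(m_0,n)$ has
a companion with $|m'|\in\mathcal E\setminus\{m_0\}$ or with
$|n'|\in\mathcal E\setminus\{m_0/L\}$. The two equations again have nonzero right
sides, so the same count applies. The only term that \eqref{most} may not cover is
$f(m_0/L)$. Its index is fixed, so it is $\ll\Theta$ by Step 2. Hence
$g(m_0)\ll\Theta$.\Epf

This completes the proof of Theorem \ref{main}.

\section{The connection between strategic points and the target space}\label{s6}

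On the square, Proposition \ref{square} also settles the problem in stronger
norms.

\begin{theorem}\label{fine}
Let $L=1$, $\alpha\in(0,1]$ and $T>0$.

$(1)$ Let $\frac12<s\le1$. If {\rm(N)} or {\rm(D)} fails, then $\sigma$ is not
$H^s(\partial\Omega)$-strategic. If both hold, the codimension of the closure of
$\gamma H(\mathcal U)$ in $H^s(\partial\Omega)$ is the number of convergent series
among
\begin{equation}\label{series}
\sum_{n\ge1}\frac{\cos^2n\pi\xi}{n^{2s}\cos^2n\pi\eta},\qquad
\sum_{n\ge1}\frac{\cos^2n\pi\eta}{n^{2s}\cos^2n\pi\xi}.
\end{equation}
In particular, it equals $2$ if in addition $\xi$ and $\eta$ are rational.

$(2)$ The point $\sigma$ is $C(\partial\Omega)$-strategic if and only if $\xi$ and
$\eta$ are irrational and, for every odd integer $k$, neither $\xi-k\eta$ nor
$\eta-k\xi$ is an integer.
\end{theorem}

\Pf If (N) or (D) fails, the annihilators in the proof of Theorem \ref{main} show
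that $\sigma$ is not strategic for any of these spaces. The condition in $(2)$
then fails too. So assume (N) and (D). By Propositions \ref{dual} and
\ref{square}, we must decide which arrays $\nu=\kappa_1\nu_1+\kappa_2\nu_2$ come
from some $\mu\in Y^*$. Note that
\begin{equation}\label{rows}
\begin{array}{ll}
\nu(0,n)=2(\kappa_1c_n/d_n+\kappa_2)&\mbox{for odd }n,\\
\nu(1,n)=-2(\kappa_1c_n/d_n+\kappa_2d_1/c_1)&\mbox{for even }n.
\end{array}
\end{equation}
We discuss $\kappa_1$; the case of $\kappa_2$ is symmetric.

$(1)$ The squared $H^s(0,1)$ norm of $\psi=\sum_{n\ge0}\psi_n\cos n\pi y$ is
comparable to $\sum(1+n)^{2s}\psi_n^2$. For $s>\frac12$ and $m=0,1$, the map
$\psi\mapsto\gamma(\psi(y)\cos m\pi x)$ is bounded into $H^s(\partial\Omega)$,
since the image is continuous and belongs to $H^s$ on each side. So if $\nu$ comes
from $\mu\in Y^*$, then $\sum_{n\ge1}n^{-2s}\nu(m,n)^2<\infty$ for $m=0,1$. By
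\eqref{rows}, either $\kappa_1=0$ or the first series in \eqref{series} converges.

Conversely, suppose that it converges. Writing
$\phi(i,y)=\sum\phi^i_n\cos n\pi y$ for $i=0,1$, we define a bounded functional
with array $\nu_1$ by
\[
\langle\mu_1,\phi\rangle=\sum_{n\ge0}\frac{c_n}{d_n}\big(\phi_n^1-(-1)^n\phi_n^0\big).
\]
The arrays $\nu_1$ and $\nu_2$ are linearly independent by Proposition
\ref{square}, so the formula for the codimension follows. For rational $\xi,\eta$,
all the cosines in \eqref{series} are bounded away from zero.

$(2)$ A measure has a bounded array. By \eqref{rows}, $\kappa_1\ne0$ then forces
$|c_n|\le C|d_n|$ for all $n$. Suppose that this holds and that $\eta$ is
irrational. Let $G$ be the closed subgroup of $(\mathbf R/\ZZ)^2$ generated by
$(\xi,\eta)$. Its second projection is onto, and $|\cos\pi x|\le C|\cos\pi y|$ on
$G$. So the fibre over $\frac12$ is the single point $(\frac12,\frac12)$, and the
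projection is an isomorphism. Hence $G=\{(ky,y)\}$ for an odd integer $k$, and
$\xi-k\eta\in\ZZ$. The stated condition is therefore sufficient.

Conversely, if $\eta$ is rational, then $1/d_n$ is even and periodic. If
$\xi=k\eta+i$ with $k$ odd and $i\in\ZZ$, then $c_n/d_n$ is $(-1)^{in}$ times a
polynomial in $d_n$. In either case $c_n/d_n$ is a finite sum
$\sum_ja_j\cos n\pi t_j$ with $t_j\in[0,1]$. Then $\nu_1\ne0$ is the array of the
measure
\[
\sum_ja_j\big(\delta_{(1,t_j)}-\delta_{(0,1-t_j)}\big),
\]
and $\sigma$ is not strategic.\Epf

The rational points satisfying (N) and (D) are dense in the square. Thus the range
$s\le\frac12$ in Theorem \ref{main} cannot be extended.

\section{Conclusions}

One suitably placed pointwise actuator approximately controls the whole boundary
trace of any insulated rectangle in $H^{1/2}$, whatever the eigenvalue
multiplicities, and the suitable positions are exactly those given by (N) and (D).
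On the square, $H^{1/2}$ is the endpoint of the Sobolev scale for this criterion.
The fractional order has no effect on these statements, although it may affect
the energy needed for a given accuracy, which we have not estimated. We also leave
open the stronger norms on the other rectangles with rational $L^2$, and the same
question for general polygons.

\end{document}
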